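# ON CONVEXIFICATION OF LOWER-$C^1$ FUNCTIONS AND SUBSMOOTH SETS IN $\mathbb R^n$ THROUGH HILBERT SPACE, AND ITS LIMITS IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a function on $\mathbb R^n$ is the composition of a continuous convex function on a Hilbert space with a $C^1$ map if and only if it is lower-$C^1$. A closed subset of $\mathbb R^n$ is the feasible set of a system of such inequalities, with locally bounded multipliers for its best approximations, if and only if it is subsmooth. The system can then be chosen so that its convexification has the correct tangent cone and satisfies the basic constraint qualification at every feasible point. The representation extends to lower-$C^1$ functions on a separable Hilbert space whose active gradients at each point lie in countably many finite-dimensional subspaces. On an infinite-dimensional separable Hilbert space, all Lipschitz functions that are semiconvex with a given concave modulus have such a representation if and only if the modulus satisfies the Dini condition.

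**Key words.** best approximation, convex-composite function, lower-$C^1$ function, subsmooth set, perturbation property, basic constraint qualification, Dini condition

**AMS subject classifications.** Primary, 49J52, 41A65; Secondary, 26B25, 41A29

## 1. Introduction

Throughout, $X$ is a separable real Hilbert space. We call a function on $X$ *convex-composite* if it equals $H\circ F$, where $F$ is a $C^1$ map from $X$ into some Hilbert space $Y$ and $H:Y\to\mathbb R$ is continuous and convex. A *description* of a nonempty closed set $K\subseteq X$ is a representation
$$K=\{x\in C: A_i(x)\le 0,\ i=1,\dots,m\},\tag{1.1}$$
with $C$ closed and convex and each $A_i=H_i\circ F_i$ convex-composite. Li and Ng [12] studied the metric projection $P_K$ by replacing $A_i$ with its *convexification* at a point $x^*\in K$,
$$\tilde A_i(x)=H_i\big(F_i(x^*)+F_i'(x^*)(x-x^*)\big).$$
Their aim was to characterize $x^*\in P_K(x)$ by the perturbation formula
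$$x^*=P_C\Big(x-\sum_{i\in I(x^*)}\lambda_ih_i\Big)\quad\text{for some }\lambda_i\ge0,\ h_i\in\partial A_i(x^*),\tag{1.2}$$
where $I(x^*)=\{i:A_i(x^*)=0\}$. At points satisfying a regularity assumption, they proved that this characterization holds exactly when the convexified system satisfies the basic constraint qualification (BCQ). This extended work of Deutsch, Li, and Ward [5] and of Li and Jin [11]; see [13] for a later development.

That theory starts from a given description. We ask which functions and sets have one. Necessary conditions are well known. A convex-composite function is approximately convex [14], and for locally Lipschitz functions on $\mathbb R^n$ this means lower-$C^1$, that is, locally the maximum of a compact family of $C^1$ functions [4, 19]. The corresponding sets are the subsmooth sets of Aussel, Daniilidis, and Thibault [2], which have become a standard setting for constraint qualifications (see, e.g., [21]). Further necessary conditions for finite-dimensional $Y$, the amenable case of [17], are given in [10].

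In the converse direction, Rockafellar [16] showed that a lower-$C^2$ function is locally a convex function minus a quadratic. A lower-$C^1$ function factors trivially through the Banach space of continuous functions on its index set. To our knowledge, it was not known whether it factors through a Hilbert space, as the theory of [12] requires.

We prove in Theorem 3.3 that it does, provided that the active gradients at each point lie in countably many finite-dimensional subspaces. The proviso is automatic if $\dim X<\infty$, or if at most countably many indices are active at each point. No modulus of continuity is assumed. In particular, the convex-composite functions on $\mathbb R^n$ are exactly the lower-$C^1$ functions (Corollary 3.4). The space $Y$ that we construct is $\ell_2$, even when $X=\mathbb R^n$. The main step is a stability theorem for convexity in the Lipschitz norm (Theorem 3.1).

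In section 4 we take $X=\mathbb R^n$. We show that $K$ has a description in which best approximations satisfy (1.2) with locally bounded multipliers if and only if $K$ is subsmooth. One inequality then suffices, and its convexification has the tangent cone of $K$ and satisfies the BCQ at every point of $K$, including cusps (Theorem 4.7). In section 5 we show that approximate convexity alone is not enough in infinite dimensions. There the exact condition on the modulus of semiconvexity is the Dini condition (Theorem 5.1).

## 2. Notation and preliminary results

We write $\mathbf B$ for the closed unit ball, $B(x,r)$ for an open ball, and $2B$ for the concentric double of a ball $B$. Auxiliary Hilbert spaces may be taken separable, and tuples are regarded as elements of Hilbert direct sums. For $A=H\circ F$ with convexification $\tilde A$ at $x$, we have $A(y)=\tilde A(y)+o(\|y-x\|)$, and the Clarke subdifferential satisfies (see [12, Proposition 2.5])
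$$\partial A(x)=\partial\tilde A(x)=F'(x)^*\partial H(F(x)).\tag{2.1}$$

**LEMMA 2.1.** *Let an open set $U\subseteq X$ be covered by open subsets. There are Lipschitz $C^1$ functions $\psi_n:X\to[0,1]$, $n\ge1$, each supported in a member of the cover, such that $(\psi_n)$ is locally finite on $U$ and $\sum\psi_n^2=1$ on $U$.*

*Proof.* Cover $U$ by balls $B_n$ such that each $\overline{2B_n}$ lies in a member of the cover. Take Lipschitz $C^1$ functions $b_n:X\to[0,\pi/2]$ equal to $\pi/2$ on $B_n$ and to $0$ off $2B_n$. Put $\psi_n=\sin b_n\prod_{i<n}\cos b_i$. □

**LEMMA 2.2.** *There is $c_0\ge1$, depending only on $X$, with the following property. Let $\Phi:X\to Y$ be an $L$-Lipschitz map into a Hilbert space, $L>0$, let $U$ be an open ball, and let $m:U\to(0,\infty)$ be continuous. Then there is a $c_0L$-Lipschitz $C^1$ map $\hat\Phi:U\to Y$ with $\|\hat\Phi-\Phi\|\le m$ on $U$.*

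*Proof.* For constant $m$ and $U=X$ this is a theorem of Fry [6] and of Hájek and Johanis [7, Theorem H]; see also [8, Example 3.2]. In general, choose $(\psi_n)$ as in Lemma 2.1 and $\delta_n>0$ so that $m\ge\delta_n$ on $\operatorname{supp}\psi_n$ and $\sum\delta_n\operatorname{Lip}(\psi_n^2)\le L$. Let $\Phi_n$ be given by that theorem with accuracy $\delta_n$, and put $\hat\Phi=\sum\psi_n^2\Phi_n$. Then
$$\hat\Phi'=\sum\psi_n^2\Phi_n'+\sum(\Phi_n-\Phi)\otimes\nabla\psi_n^2,$$
and the second sum has norm at most $L$. □

**DEFINITION 2.3.** A family of functions on an open set $U$ is *Hilbertian* if there is one $C^1$ map $F$ from $U$ into a Hilbert space such that each member equals $\langle\eta,F(\cdot)\rangle$ for some $\eta\in\mathbf B$.

Any bounded set of coefficients $\eta$ would do equally well. Finite unions, finite sums, and bounded scalar multiples of Hilbertian families are Hilbertian. The supremum of such a family is $H\circ F$, where $H$ is the support function of the set of coefficients. This $H$ is sublinear and Lipschitz.

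*Remark 2.1.* Let $(\psi_n)$ be as in Lemma 2.1, and let $\mathcal P_n$ be Hilbertian, with map $F_n$, on an open set containing $\operatorname{supp}\psi_n$. Then $\{\sum\psi_n^2\phi_n:\phi_n\in\mathcal P_n\}$ is Hilbertian on $U$: use the map $(2^n\psi_n^2F_n)_n$ and the coefficients $(2^{-n}\eta_n)_n$. Hence a function that is locally the supremum of a Hilbertian family is so globally.

**DEFINITION 2.4.** A *kernel* on $U\subseteq X$ is a function $e:U\times U\to\mathbb R$. It has *size at most* $\theta$ if
$$e(z,y)=e(z,z)+\langle\eta(z),\Psi(y)-\Psi(z)\rangle\quad\forall z,y\in U,$$
where $\Psi$ is a $\theta$-Lipschitz map into a Hilbert space and $\|\eta(z)\|\le1$. We then say that $\Psi$ *carries* $e$. No regularity in $z$ is required.

Size is subadditive. Indeed, given sizes $\theta_1,\theta_2>0$, put $\lambda_i=\theta_i/(\theta_1+\theta_2)$, $\Psi=(\lambda_i^{-1/2}\Psi_i)_{i=1,2}$, and $\eta=(\lambda_i^{1/2}\eta_i)_{i=1,2}$. This $\Psi$ is $C^1$ if $\Psi_1$ and $\Psi_2$ are.

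We shall use the Gaussian embedding, which goes back to Schoenberg [18]. On any Hilbert space, the map $E(a)=e^{-\|a\|^2/2}\,(a^{\otimes p}/\sqrt{p!})_{p\ge0}$ is smooth, and
$$\langle E(a),E(b)\rangle=e^{-\|a-b\|^2/2},\qquad \langle E'(a)\eta,E(b)\rangle=\langle\eta,b-a\rangle e^{-\|a-b\|^2/2}.\tag{2.2}$$
Thus $\|E(a)\|=1$, $E$ is $1$-Lipschitz, and $E'(a)\eta\perp E(a)$.

The next lemma patches kernels with a loss that depends neither on their number nor on $\dim X$.

**LEMMA 2.5.** *For $\alpha$ in a countable set, let $d_\alpha$ be a kernel on $U$ carried by a $\theta$-Lipschitz map $\Psi_\alpha$, let $\mu_\alpha>0$, and let $\psi_\alpha:U\to[0,1]$ satisfy $\sum\psi_\alpha^2\le1$. Suppose that*

(a) *$y\mapsto(\mu_\alpha\psi_\alpha(y))_\alpha$ is a $\theta$-Lipschitz map into $\ell_2$;*

(b) *$|d_\alpha(z,z)|\le\mu_\alpha$ whenever $\psi_\alpha(z)>0$.*

*Define*
$$w_\alpha(z,y)=\psi_\alpha(z)\psi_\alpha(y)\exp\Big(-\frac{\|\Psi_\alpha(y)-\Psi_\alpha(z)\|^2}{2\mu_\alpha^2}\Big),\qquad G=\big(\mu_\alpha\psi_\alpha E(\Psi_\alpha/\mu_\alpha)\big)_\alpha.\tag{2.3}$$
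*Then $\sum w_\alpha\le1$, the map $G$ is $\sqrt2\,\theta$-Lipschitz, and*
$$\sum_\alpha w_\alpha(z,y)d_\alpha(z,y)=\langle\zeta(z),G(y)\rangle\quad\text{with }\|\zeta(z)\|\le\sqrt2.$$
*In particular, this kernel has size at most $2\theta$.*

*Proof.* The first assertion is the Cauchy–Schwarz inequality. For unit vectors $u,u'$ and scalars $s,s'\ge0$ we have $\|su-s'u'\|^2=(s-s')^2+ss'\|u-u'\|^2$. Hence, by (a),
$$\|G(y)-G(y')\|^2\le\theta^2\|y-y'\|^2+\sum_\alpha\psi_\alpha(y)\psi_\alpha(y')\|\Psi_\alpha(y)-\Psi_\alpha(y')\|^2\le2\theta^2\|y-y'\|^2.$$
With $a_\alpha=\Psi_\alpha(z)/\mu_\alpha$, put
$$\zeta_\alpha(z)=\psi_\alpha(z)\big[E'(a_\alpha)\eta_\alpha(z)+\mu_\alpha^{-1}d_\alpha(z,z)E(a_\alpha)\big].$$
By (b) and orthogonality, $\|\zeta_\alpha(z)\|^2\le2\psi_\alpha(z)^2$. The identity follows from (2.2). □

## 3. Representation of lower-$C^1$ functions

For a function $f$ and a vector field $v$, write
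$$b(z,y)=f(y)-f(z)-\langle v(z),y-z\rangle.$$
Convexity corresponds to $b\ge0$. Páles [15] showed that an approximately convex function of one variable is a convex function plus a function of small Lipschitz constant. The following theorem is a substitute in several variables.

**THEOREM 3.1.** *For each integer $k\ge0$ and each $\theta\in(0,1]$ there is $\varepsilon=\varepsilon(k,\theta)>0$ with the following property. Let $Z\subseteq U\subseteq X$, $f:U\to\mathbb R$, and $v:Z\to\mathbf B$. Suppose that $v(Z)$ lies within distance $\varepsilon$ of an affine subspace of dimension at most $k$, and that*
$$b(z,y)\ge-\varepsilon\|y-z\|\quad\forall z\in Z,\ y\in U.$$
*Then there is a kernel $e$ on $X$ of size at most $\theta$, vanishing on the diagonal, such that $e\le b$ on $Z\times U$.*

*Proof.* We may assume $Z\ne\emptyset$. Put $\kappa=\theta/6$. We use induction on $k$, always choosing $\varepsilon\le\kappa$.

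*Step 1: Reduction.* Write the affine subspace as $a+L$, with $L$ linear and $a\perp L$. Let $p(z)$ be the orthogonal projection of $v(z)$ onto $L$, so that $\|a+p(z)-v(z)\|\le\varepsilon$. Define
$$\bar f(y)=\sup_{z\in Z}\{f(z)-\langle a,z\rangle+\langle p(z),y-z\rangle-2\varepsilon\|y-z\|\},\quad y\in X.$$
Then $\bar f\le f-\langle a,\cdot\rangle$ on $U$, with equality on $Z$, and $\bar f$ is finite and $(1+2\varepsilon)$-Lipschitz. For $z\notin Z$, let $p(z)\in L\cap\mathbf B$ be a cluster point of $p$ along a maximizing sequence for $\bar f(z)$. Then
$$\bar b(z,y):=\bar f(y)-\bar f(z)-\langle p(z),y-z\rangle\ge-2\varepsilon\|y-z\|\quad\forall z,y\in X.\tag{3.1}$$
In particular, $\bar f$ is $2\varepsilon$-Lipschitz on each translate of $L^\perp$.

On $Z\times U$ we have $b(z,y)\ge\bar b(z,y)+\langle a+p(z)-v(z),y-z\rangle$. The last term, taken as $0$ for $z\notin Z$, has size at most $\kappa$. It therefore suffices to find a kernel $e\le\bar b$ on $X$ of size at most $5\kappa$ that vanishes on the diagonal. If $k=0$, take $\varepsilon=\kappa$ and $e=\bar b$.

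*Step 2: Choice of constants.* Let $k\ge1$ and $\delta=\varepsilon(k-1,\kappa)$. We shall take $\varepsilon\le\varepsilon(k-1,\theta)$, so we may assume $\dim L=k$. Let $(u_i,c_i)$, $1\le i\le M$, run through the product of finite $\delta/3$-nets of the unit sphere of $L$ and of $[-1,1]$. Define the slabs
$$\Sigma_i=\{t\in L:|\langle u_i,t\rangle-c_i|\le\delta\}.$$
A subset of $L\cap\mathbf B$ that lies within $\delta/3$ of a hyperplane of $L$ is contained in some $\Sigma_i$. By John's theorem [9], a convex body in $L$ contains an ellipsoid whose concentric $k$-fold dilation contains the body. Consequently, if a subset of $L\cap\mathbf B$ is contained in no $\Sigma_i$, its closed convex hull contains a ball of $L$ of radius $\beta=\delta/(3k)$.

Put $\tau=\kappa/(30\sqrt M)$, let $\mathcal N$ be a $\tau\beta/2$-net of $L\cap\mathbf B$ with $N$ points, and set
$$\varepsilon=\min\{\varepsilon(k-1,\theta),\ \delta/2,\ \tau\beta/4,\ \kappa/(4\sqrt N)\}.$$
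All these constants depend only on $k$ and $\theta$.

Let $Z_i=\{z\in X:p(z)\in\Sigma_i\}$. By (3.1) and the induction hypothesis, there are kernels $e_i$ on $X$ of size at most $\kappa$, vanishing on the diagonal, with $e_i\le\bar b$ on $Z_i\times X$. If some $Z_i=X$, we are done. Otherwise put
$$\rho_i=\operatorname{dist}(\cdot,X\setminus Z_i),\qquad\rho=(\rho_1^2+\dots+\rho_M^2)^{1/2}.$$

*Step 3: An approximate solution.* Fix $z\in X$ and $r>\rho(z)$. The set $p(B(z,r))$ is contained in no $\Sigma_i$, so its closed convex hull contains a ball of $L$ with radius $\beta$ and some center $t_0$. For $z'\in B(z,r)$ and $w\in L$, (3.1) and the Lipschitz bound for $\bar f$ give
$$\bar f(z+w)-\bar f(z)\ge\langle p(z'),w\rangle-2\varepsilon\|w\|-3r.$$
Taking the supremum over $z'$, we obtain
$$\bar f(z+w)-\bar f(z)\ge\langle t_0,w\rangle+(\beta-2\varepsilon)\|w\|-3r.$$
Add $\tau$ times this inequality to $1-\tau$ times (3.1) with $y=z+w$. If $t\in\mathcal N$ is within $\tau\beta/2$ of $(1-\tau)p(z)+\tau t_0$, the result is
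$$\bar f(z+w)-\bar f(z)\ge\langle t,w\rangle-3\tau r\quad\forall w\in L,\qquad\|t-p(z)\|\le3\tau.\tag{3.2}$$
Let $r\downarrow\rho(z)$. Since $\mathcal N$ is finite, some $t=t(z)\in\mathcal N$ satisfies (3.2) with $r=\rho(z)$.

For each value $t$ taken by $t(\cdot)$, define
$$g_t(y)=\inf_{w\in L}\{\bar f(y+w)-\langle t,y+w\rangle\}.$$
By (3.2), this function is finite at some point. It is invariant under translations by $L$, and $\bar f$ is $2\varepsilon$-Lipschitz along $L^\perp$. Hence $g_t$ is finite and $2\varepsilon$-Lipschitz on $X$. The kernel
$$e_0(z,y)=g_{t(z)}(y)+\langle t(z),y\rangle-\bar f(z)-\langle p(z),y-z\rangle$$
satisfies
$$e_0\le\bar b,\qquad-3\tau\rho(z)\le e_0(z,z)\le0.\tag{3.3}$$
The term $g_{t(z)}(y)$ is carried by the map $(g_t)_t$. Thus $e_0$ has size at most $2\varepsilon\sqrt N+3\tau\le\kappa$.

*Step 4: Patching.* Let $\chi(s)=\cos(\frac\pi2\log_2s)$ on $[\frac12,2]$ and $\chi=0$ elsewhere. Then $\sum_{j\in\mathbb Z}\chi(2^{-j}s)^2=1$ for $s>0$. For $1\le i\le M$ and $j\in\mathbb Z$, put
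$$\psi_{ij}=\frac{\rho_i}{\rho}\chi(2^{-j}\rho),\qquad\mu_{ij}=6\tau2^j,\qquad d_{ij}=e_i-e_0,$$
with $\psi_{ij}=0$ where $\rho=0$.

Each map $u\mapsto2^j\chi(2^{-j}\|u\|)u/\|u\|$ is $5$-Lipschitz on $\mathbb R^M$, and at most two of these maps are nonzero at any point. Together they form a $10$-Lipschitz map. Since $(\rho_i)_i$ is $\sqrt M$-Lipschitz, $(\mu_{ij}\psi_{ij})_{ij}$ has Lipschitz constant at most $60\tau\sqrt M=2\kappa$. If $\psi_{ij}(z)>0$, then $z\in Z_i$ and $\rho(z)<2^{j+1}$, so $|d_{ij}(z,z)|\le\mu_{ij}$ by (3.3).

Lemma 2.5 therefore applies with $2\kappa$ in place of $\theta$, and
$$e=e_0+\sum_{i,j}w_{ij}(e_i-e_0)$$
has size at most $5\kappa$. Each value $e(z,y)$ is a convex combination of $e_0(z,y)$ and of values $e_i(z,y)$ with $z\in Z_i$. Hence $e\le\bar b$. If $\rho(z)>0$, then $\sum w_{ij}(z,z)=1$, so $e(z,z)=0$. If $\rho(z)=0$, then $e(z,z)=e_0(z,z)=0$ by (3.3). □

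Recall that $f:X\to\mathbb R$ is *lower-$C^1$* if each point has a neighborhood on which
$$f(x)=\max_{s\in S}g(s,x),\tag{3.4}$$
where $S$ is compact and $g,\nabla_xg$ are jointly continuous. We consider the following condition on these local representations.

**(F)** For each $x$, the set $\{\nabla_xg(s,x):g(s,x)=f(x)\}$ of active gradients lies in a countable union of finite-dimensional subspaces, which may depend on $x$.

**LEMMA 3.2.** *Suppose that (3.4), (F), and $\|\nabla_xg\|\le1$ hold on an open set $U$. Let $v(z)$ be an active gradient at each $z\in U$. For every $x\in U$ and $\theta\in(0,1]$, there are an open ball $V\subseteq U$ about $x$ and a kernel $e$ on $X$ of size at most $\theta$, vanishing on the diagonal, with $e\le b$ on $V\times V$.*

*Proof.* Let $L_1,L_2,\dots$ be the subspaces given by (F) at $x$, and put $\varepsilon_i=\varepsilon(\dim L_i,2^{-i}\theta)$. Let $O_i$ be the open $\varepsilon_i$-neighborhood of $L_i$. The active gradients at $x$ form a compact set, so they lie in $O_1\cup\dots\cup O_l$ for some $l$.

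By compactness of $S$ and joint continuity, there is a ball $V$ about $x$ such that $v(V)$ lies in this union and every $\nabla_xg(s,\cdot)$ oscillates on $V$ by at most $\min_{i\le l}\varepsilon_i$. The mean value theorem gives $b(z,y)\ge-\varepsilon_i\|y-z\|$ on $V\times V$ for all $i\le l$. Partition $V$ into sets $Z_1,\dots,Z_l$ with $v(Z_i)\subseteq O_i$. Theorem 3.1 gives kernels $e_i\le b$ on $Z_i\times V$ of size at most $2^{-i}\theta$. Take $e(z,y)=\sum_i\mathbf 1_{Z_i}(z)e_i(z,y)$. □

The maps carrying these kernels are only Lipschitz. We now assemble a $C^1$ map from a sequence of them.

**THEOREM 3.3.** *Let $f:X\to\mathbb R$ be lower-$C^1$, with local representations satisfying (F). Then $f=H\circ F$ for a $C^1$ map $F:X\to\ell_2$ and a Lipschitz sublinear function $H$ on $\ell_2$.*

*Proof.* By Remark 2.1, it suffices to show that $f$ is the supremum of a Hilbertian family near a given point. After multiplying $f$ by a positive constant, we can choose a ball $U$ about that point on which Lemma 3.2 applies. Shrinking $U$, we may assume that its conclusion holds with $V=U$ and $\theta=1$.

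For each $j\ge1$, cover $U$ by the balls that Lemma 3.2 provides for $\theta=4^{-j}$. Let $(\psi_n^j)_n$ be given by Lemma 2.1 for this cover. For a finite sequence $\alpha=(n_1,\dots,n_j)$, put $|\alpha|=j$ and $\psi_\alpha=\prod_{i\le j}\psi^i_{n_i}$, with $\psi_\emptyset=1$. We keep only those $\alpha$ for which $\psi_\alpha\not\equiv0$ on $U$. Let $\alpha^-$ denote $\alpha$ without its last entry. For each $j$, the family $(\psi_\alpha)_{|\alpha|=j}$ is locally finite on $U$ and its squares sum to $1$ there.

For each $\alpha$ we have a $4^{-|\alpha|}$-Lipschitz map $\Phi_\alpha$ on $X$ and vectors $\eta_\alpha(z)\in\mathbf B$ such that, for $z,y\in U$,
$$\langle\eta_\alpha(z),\Phi_\alpha(y)-\Phi_\alpha(z)\rangle\le b(z,y)\quad\text{if }\psi_\alpha(z)\psi_\alpha(y)>0.\tag{3.5}$$
Choose positive numbers $\mu_\alpha$ recursively so that
$$\mu_\emptyset=1,\qquad\mu_\alpha\le\mu_{\alpha^-}/8,\qquad\sum_{|\alpha|=j}\mu_\alpha^2\operatorname{Lip}(\psi_\alpha)^2\le16^{-j}.\tag{3.6}$$

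We first smooth the kernels in (3.5). The function
$$m_\alpha(y)=\inf\{\mu_\beta/2+4^{-|\alpha|}\|y-z\|:\ \beta^-=\alpha,\ z\in U,\ \psi_\beta(z)>0\}$$
is $4^{-|\alpha|}$-Lipschitz on $X$, and it is positive on $U$ by local finiteness. Lemma 2.2 gives $C^1$ approximations $\hat\Phi_\alpha$ and $\hat m_\alpha$ of $\Phi_\alpha$ and $m_\alpha$ on $U$, each with error at most $m_\alpha/2$. Put
$$e_\alpha(z,y)=\langle\eta_\alpha(z),\hat\Phi_\alpha(y)-\Phi_\alpha(z)\rangle-\hat m_\alpha(y).$$
This kernel minus the left side of (3.5) lies in $[-2m_\alpha(y),0]$. Hence $e_\alpha(z,y)\le b(z,y)$ if $\psi_\alpha(z)\psi_\alpha(y)>0$. Also $-\mu_\beta\le e_\alpha(z,z)\le0$ whenever $\beta^-=\alpha$ and $\psi_\beta(z)>0$, and such a $\beta$ exists if $\psi_\alpha(z)>0$. Consequently, for $|\alpha|\ge1$,
$$e_\alpha(z,z),\ e_{\alpha^-}(z,z)\in[-\mu_\alpha,0]\quad\text{if }\psi_\alpha(z)>0.\tag{3.7}$$

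For $|\alpha|=j\ge1$, the kernel $d_\alpha=e_\alpha-e_{\alpha^-}$ is carried by a $C^1$ map $\Theta_\alpha$ with Lipschitz constant at most $10c_04^{-j}$. Define
$$\Psi_\emptyset=0,\qquad\Psi_\alpha=\big(\Theta_\alpha,\ (\mu_\alpha/\mu_{\alpha^-})\Psi_{\alpha^-}\big).$$
Then $\Psi_\alpha$ also carries $d_\alpha$, and it is $20c_04^{-j}$-Lipschitz by induction. By (3.6) and (3.7), Lemma 2.5 applies at each level $j$. It gives
$$\sum_{|\alpha|=j}w_\alpha(z,y)d_\alpha(z,y)=\langle\zeta_j(z),G_j(y)\rangle,\qquad\|\zeta_j\|\le\sqrt2.$$
The map $G_j$ is $C^1$ by local finiteness, with $\|G_j\|\le8^{-j}$ and $\|G_j'\|\le30c_04^{-j}$. Hence $G=(2^jG_j)_j$ is $C^1$ on $U$, and $\zeta=(2^{-j}\zeta_j)_j$ is bounded.

Put $w_\emptyset=1$. If $\beta^-=\alpha$, then $\Psi_\alpha/\mu_\alpha$ is a component of $\Psi_\beta/\mu_\beta$. So (2.3) and the Cauchy–Schwarz inequality give $\sum_{\beta^-=\alpha}w_\beta\le w_\alpha$. Therefore
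$$e_\emptyset+\sum_{1\le|\alpha|\le J}w_\alpha d_\alpha=\sum_{|\alpha|<J}\Big(w_\alpha-\sum_{\beta^-=\alpha}w_\beta\Big)e_\alpha+\sum_{|\alpha|=J}w_\alpha e_\alpha$$
is, at each $(z,y)$, a finite convex combination of values $e_\alpha(z,y)$ with $\psi_\alpha(z)\psi_\alpha(y)>0$. It is thus at most $b(z,y)$. For $y=z$ it equals $\sum_{|\alpha|=J}\psi_\alpha(z)^2e_\alpha(z,z)$, which lies in $[-8^{-J},0]$. Letting $J\to\infty$, we get
$$f(y)\ge f(z)+\langle v(z),y-z\rangle+e_\emptyset(z,y)+\langle\zeta(z),G(y)\rangle\quad\forall z,y\in U,$$
with equality at $y=z$. As functions of $y$, the right sides form a Hilbertian family, with the map $y\mapsto(1,y,\hat\Phi_\emptyset(y),\hat m_\emptyset(y),G(y))$. Their supremum is $f$. □

**COROLLARY 3.4.** *For $f:\mathbb R^n\to\mathbb R$ the following are equivalent:*

(i) *$f$ is lower-$C^1$;*

(ii) *$f$ is convex-composite;*

(iii) *$f=H\circ F$ with $F\in C^1(\mathbb R^n,\ell_2)$ and $H$ Lipschitz and sublinear.*

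*Proof.* Condition (F) is automatic, so (i)⇒(iii)⇒(ii). Assume (ii). Near a given point, $H$ is the maximum of a weakly compact family of affine functions $\langle\eta,\cdot\rangle+c$. Both $\langle\eta,F(x)\rangle+c$ and $F'(x)^*\eta\in\mathbb R^n$ are jointly continuous when that family has the weak topology. This gives (i). □

## 4. Best approximation from subsmooth sets

For a nonempty closed set $K$, let $N_K(z)$ denote the Fréchet normal cone and $T_K(z)$ the contingent cone. A vector $\nu$ is a *proximal normal* at $z$ if $z\in P_K(z+t\nu)$ for some $t>0$.

**DEFINITION 4.1.** The description (1.1) has the *bounded perturbation property* if each point of $K$ has a neighborhood $V$ and a constant $\kappa$ such that, whenever $x\in X$ and $x^*\in P_K(x)\cap V$, (1.2) holds with $\sum\lambda_i\le\kappa\|x-x^*\|$.

*Remark 4.1.* Without the bound, this would place no restriction on $K$. Take $C=X$ and $F(y)=(y,\|y\|^2)$, and let $H$ be the distance to $\overline{\operatorname{conv}}F(K)$. This describes $K$. If $x^*\in P_K(x)$, then $(2x,-1)$ is normal to $\overline{\operatorname{conv}}F(K)$ at $F(x^*)$, and (1.2) follows.

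**LEMMA 4.2.** *Suppose that some description of $K\subseteq X$ has the bounded perturbation property. Let $\bar x\in K$ and $\theta>0$. Then there are a ball $V$ about $\bar x$ and a $\theta$-Lipschitz map $\Psi$ from $V$ into a Hilbert space with the following property. For each $z\in K\cap V$ and each unit proximal normal $\nu$ at $z$, there is $\eta\in\mathbf B$ such that*
$$\langle\nu,y-z\rangle\le\langle\eta,\Psi(z)-\Psi(y)\rangle\quad\forall y\in K\cap V.\tag{4.1}$$

*Proof.* Let $F=(F_1,\dots,F_m)$, and let $z\in P_K(z+t\nu)$ be near $\bar x$. In (1.2) write $h_i=F_i'(z)^*\zeta_i$ with $\zeta_i\in\partial H_i(F_i(z))$. Put $\xi=(\lambda_i\zeta_i/t)_i$, with zero entries for inactive $i$. Since the $H_i$ are locally Lipschitz, $\|\xi\|\le\Lambda$ for a constant $\Lambda>0$ valid near $\bar x$.

For $y\in K$, formula (1.2) gives $\langle\nu,y-z\rangle\le\langle\xi,F'(z)(y-z)\rangle$, and convexity of the $H_i$ gives $\langle\xi,F(y)-F(z)\rangle\le0$. With $R=F-F'(\bar x)$, it follows that
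$$\langle\nu,y-z\rangle\le\langle\xi,R(z)-R(y)\rangle+\langle R'(z)^*\xi,y-z\rangle.$$
Choose $V$ so small that $\|R'\|\le\delta:=\theta/(2\Lambda)$ on $V$. Take $\Psi(y)=\sqrt2\Lambda\,(R(y),\delta y)$ and $\eta=(\xi,-R'(z)^*\xi/\delta)/(\sqrt2\Lambda)$. □

For the rest of this section, $X=\mathbb R^n$. The set $K$ is *subsmooth* [2] if, for each $\bar x\in K$ and $\varepsilon>0$,
$$\langle v,y-z\rangle\le\varepsilon\|v\|\,\|y-z\|\quad\text{for all }y,z\in K\text{ near }\bar x\text{ and all }v\in N_K(z).\tag{4.2}$$
It is enough to require (4.2) for proximal normals, since every limiting normal is a limit of these [17, Exercise 6.18]. For a subsmooth set, (4.2) shows that all limiting normals are Fréchet normals. Hence $N_K$ has closed graph and $T_K(z)=N_K(z)^\circ$ [17, Corollary 6.29].

**DEFINITION 4.3.** Let $K$ be subsmooth and $U$ open. A *supporting family* on $U$ is a Hilbertian family $(\phi_{z,v})$, indexed by $z\in K\cap U$ and $v\in N_K(z)\cap\mathbf B$, such that
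$$\phi_{z,v}\le0\ \text{on }K\cap U,\qquad\phi_{z,v}(z)=0,\qquad\nabla\phi_{z,v}(z)=v.$$
A family of $C^1$ functions on $U$ is *exact at* $x\in K\cap U$ if, for each $w\in\operatorname{ri}T_K(x)$, there is a constant $\gamma>0$ such that $\langle\nabla\phi(x),w\rangle\le\gamma|\phi(x)|$ for all its members $\phi$. It is *exact* if this holds at every $x\in K\cap U$.

**LEMMA 4.4.** *A subsmooth set $K$ has a supporting family on every open ball $U$.*

*Proof.* We may assume $K\cap U\ne\emptyset$. The set $S=\{(z,v):z\in K\cap\overline U,\ v\in N_K(z)\cap\mathbf B\}$ is compact. By (4.2) and compactness, there is a continuous nondecreasing $\omega$ with $\omega(0)=0$ such that $\langle v,y-z\rangle\le\|y-z\|\omega(\|y-z\|)$ for $(z,v)\in S$ and $y\in K\cap\overline U$. Put $\Omega(t)=\int_0^{2t}\omega$. The function
$$f(y)=\max_{(z,v)\in S}\{\langle v,y-z\rangle-\Omega(\|y-z\|)\}$$
is lower-$C^1$ and vanishes on $K\cap\overline U$.

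Write $f=H\circ F$ as in Theorem 3.3. For $(z,v)\in S$ we have $f(y)\ge f(z)+\langle v,y-z\rangle-o(\|y-z\|)$, so $v$ is a subgradient of the convexification of $f$ at $z$. By (2.1), $v=F'(z)^*\eta$ with $\eta\in\partial H(F(z))$. Since $H$ is sublinear and Lipschitz, the functions $\phi_{z,v}=\langle\eta,F\rangle$ form a supporting family. □

To obtain exactness we shall modify this family on Whitney balls [20]. Let $U$ be an open ball, $D\subseteq U$ relatively closed, and $V=U\setminus D$. Let $\rho$ be $1$-Lipschitz on $V$, with $0<\rho\le\frac12\operatorname{dist}(\cdot,X\setminus V)$. We write $o(1)$ for a quantity that tends to $0$, uniformly in any other parameters, whenever $z\in V$ tends to a point of $D$.

Take a maximal disjoint family of balls $B(c_i,\rho(c_i)/20)$. Put $r_i=\rho(c_i)/4$ and $B_i=B(c_i,r_i)$. The $B_i$ cover $V$, and $2r_i\le\rho\le6r_i$ on $2B_i$. By a volume count, the balls $2B_i$ are locally finite in $V$ and have bounded overlap. Choose smooth $\chi_i:X\to[0,1]$, compactly supported in $2B_i$, with $\chi_i=1$ on $B_i$ and $\|\nabla\chi_i\|\le2/r_i$. We call these the *cutoffs for* $\rho$.

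Suppose that $G_i$ are $C^1$ maps, compactly supported in $2B_i$, with $\|G_i'\|\le\theta_i$. Suppose also that $\theta_i\to0$ whenever $c_i$ tends to a point of $D$. Then $\|G_i\|\le4r_i\theta_i$, so by bounded overlap $G=(G_i)_i$ satisfies $\|G(z)\|/\rho(z)+\|G'(z)\|=o(1)$. Therefore
$$G\text{ is }C^1\text{ on }U,\text{ and }G=0,\ G'=0\text{ on }D.\tag{4.3}$$
The same holds for $\sum G_i$ when the $G_i$ are real-valued.

**LEMMA 4.5.** *Let $(d_\alpha)$ be a Hilbertian family on $V$, with map $F$ and coefficients $\eta_\alpha\in\mathbf B$. Attach to each $\alpha$ a point $z=z_\alpha\in V$ and an index $i(\alpha)$ with $z\in B_{i(\alpha)}$. Suppose that*
$$|d_\alpha(z)|/\rho(z)+\|\nabla d_\alpha(z)\|+\operatorname{osc}\big(F';B(z,\rho(z))\big)=o(1),\tag{4.4}$$
*where $\operatorname{osc}$ denotes oscillation. Then $(\chi_{i(\alpha)}d_\alpha)$ is Hilbertian on $U$.*

*Proof.* Let $\theta_i$ be $r_i$ plus the supremum of the left side of (4.4) over all $\alpha$ with $i(\alpha)=i$, an empty supremum being $0$. It is finite, because the balls involved lie in a compact subset of $V$. If $i(\alpha)=i$, then $3r_i\le\rho(z_\alpha)\le5r_i$, so $2B_i\subseteq B(z_\alpha,\rho(z_\alpha))$. Hence $\|\nabla d_\alpha\|\le\theta_i$ on $2B_i$, and $|d_\alpha(c_i)|\le6\theta_ir_i$.

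For each $i$ of the form $i(\alpha)$, put
$$G_i(y)=\chi_i(y)\big(F(y)-F(c_i)-F'(c_i)(y-c_i),\ \theta_i(y-c_i),\ \theta_ir_i\big).$$
Then $\|G_i'\|\le12\theta_i$, so (4.3) applies. The function $\chi_id_\alpha$ is the inner product of $G_i$ with $\big(\eta_\alpha,\nabla d_\alpha(c_i)/\theta_i,d_\alpha(c_i)/(\theta_ir_i)\big)$, a vector of norm at most $8$. □

**PROPOSITION 4.6.** *Every subsmooth set $K\subseteq\mathbb R^n$ has an exact supporting family on $\mathbb R^n$.*

*Proof.* Let $L(x)=N_K(x)\cap(-N_K(x))=T_K(x)^\perp$, and let $\Pi(x)$ be the orthogonal projection onto $L(x)$. Since $N_K$ has closed graph, $\dim T_K$ is lower semicontinuous on $K$, and $\Pi$ is continuous on each set where this dimension is constant. We prove by downward induction on $k$ that there is an exact supporting family on every open set $U$ with $\dim T_K\ge k$ on $K\cap U$. The case $k=n+1$ is vacuous, and $k=0$ gives the proposition.

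*Step 1: Localization.* Exact supporting families $(\phi^l_{z,v})$ on the members of an open cover can be combined, by Remark 2.1, into the supporting family $\sum_l\psi_l^2\phi^l_{z,v}$. Here $\phi^l_{z,v}=0$ if $z$ lies outside the corresponding open set. The combined family is exact. Indeed, at a given $x\in K$ only the finitely many $l$ with $\psi_l(x)>0$ contribute to the value or the gradient, and all $\phi^l_{z,v}(x)$ are nonpositive.

In view of the induction hypothesis, we may thus take $U$ to be a small ball about a point of $K$ where $\dim T_K=k$, with $\dim T_K\ge k$ on $K\cap\overline U$. Put
$$D=\{x\in K\cap U:\dim T_K(x)=k\},\qquad V=U\setminus D,\qquad\rho=\tfrac12\operatorname{dist}(\cdot,X\setminus V).$$
Take a supporting family $(\phi_{z,v})$ from Lemma 4.4. Shrinking $U$, we may assume that each $\nabla\phi_{z,v}$ oscillates by at most $1/8$ on $U$, and that $\Pi$ oscillates by at most $1/8$ on $D$. Let $\mathcal P$ consist of those members $\phi$ with $\operatorname{dist}(\nabla\phi(x),L(x))\ge1/2$ for all $x\in D$. Then
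$$\phi_{z,u}\in\mathcal P\quad\text{if }\|u\|=1\text{ and }\|\Pi(x)u\|\le1/4\text{ for some }x\in D.\tag{4.5}$$

*Step 2: A family that is exact on $D$.* Applying (4.2) to the normal $\Pi(x)(y-x)$ gives
$$\|\Pi(x)(y-x)\|/\|y-x\|\to0\quad\text{as }\|y-x\|\to0,\text{ uniformly for }x,y\in K\cap\overline U.\tag{4.6}$$
By Whitney's $C^1$ extension theorem [20], there is a $C^1$ map $g:\mathbb R^n\to\mathbb R^n$ with $g=0$ and $g'=\Pi$ on $D$. Expanding $g$ at a nearest point of $D$ and using (4.6), we get $\|g(z)\|/\rho(z)=o(1)$ for $z\in K\cap V$.

Let $\chi_i$ be the cutoffs for $\rho$, and put $\sigma=\sum_i\chi_i\sup_{K\cap2B_i}\|g\|$. By (4.3), $\sigma$ is $C^1$ on $U$ and vanishes with its gradient on $D$. Also $\sigma\ge\|g\|$ on $K\cap U$. Hence the Hilbertian family
$$\mathcal Q=\{\lambda\phi+\langle u,g\rangle-\sigma:\ \phi\in\mathcal P\cup\{0\},\ 0\le\lambda\le2,\ u\in\mathbf B\}$$
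consists of functions that are nonpositive on $K\cap U$.

We claim that $\mathcal Q$ is exact at each $x\in D$. Let $w\in\operatorname{ri}T_K(x)$. The function $\langle u,g\rangle-\sigma$ vanishes at $x$, and its gradient $\Pi(x)u$ is orthogonal to $w$. So it suffices to consider $\mathcal P$. If no constant $\gamma$ works, there are $\phi_j\in\mathcal P$ with $\langle\nabla\phi_j(x),w\rangle>j|\phi_j(x)|$. A weak cluster point of their coefficients gives a $C^1$ function $\phi$, nonpositive on $K\cap U$, with
$$\phi(x)=0,\qquad\langle\nabla\phi(x),w\rangle\ge0,\qquad\operatorname{dist}(\nabla\phi(x),L(x))\ge1/2.$$
Then $\nabla\phi(x)\in N_K(x)$. Since $w\in\operatorname{ri}T_K(x)$, the middle inequality forces $\nabla\phi(x)\in L(x)$, a contradiction.

*Step 3: A supporting family that is exact on $D$.* We assign a function $q_{z,v}\in\mathcal Q$ to each index $(z,v)$. If $z\in D$, then $v'=v-\Pi(z)v\in N_K(z)$, and we put
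$$q_{z,v}=\|v'\|\phi_{z,v'/\|v'\|}+\langle v,g\rangle-\sigma,$$
omitting the first term if $v'=0$. This function belongs to $\mathcal Q$ by (4.5). It has value $0$ and gradient $v$ at $z$.

For $z\in K\cap V$ we shall arrange that
$$|q_{z,v}(z)|/\rho(z)+\|\nabla q_{z,v}(z)-v\|=o(1).\tag{4.7}$$
Only $z$ in a neighborhood of $D$ matter, and for the others we put $q_{z,v}=-\sigma$. Let $x\in D$ be nearest to $z$, and put $r=\|z-x\|=2\rho(z)$ and $v'=v-\Pi(x)v$. By (4.2) and (4.6), there is a positive $\varepsilon=\varepsilon(z)=o(1)$ such that
$$\langle v',y-z\rangle\le\varepsilon r\quad\forall y\in K\cap\overline{B(z,r)}.$$
We may assume that $\varepsilon\le1/4$ and $\overline{B(z,r)}\subseteq U$.

Let $z'$ maximize $\langle v',y-z\rangle-2\varepsilon\|y-z\|^2/r$ over $K\cap\overline{B(z,r)}$. The maximum is nonnegative, so $\|z'-z\|<r$ and $0\le\langle v',z'-z\rangle\le\varepsilon r$. Hence
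$$v'':=v'-4\varepsilon(z'-z)/r\in N_K(z'),$$
$$\|\Pi(x)v''\|\le\|v''-v'\|\le4\varepsilon,\qquad|\langle v'',z-z'\rangle|\le5\varepsilon r.$$
Put
$$q_{z,v}=\|v''\|\phi_{z',v''/\|v''\|}+\langle v,g\rangle-\sigma,$$
omitting the first term if $\|v''\|<16\varepsilon$. By (4.5), $q_{z,v}\in\mathcal Q$. The gradients in a Hilbertian family are equicontinuous. Thus at $z$ the first term has value $r\cdot o(1)$ and gradient $v'+o(1)$, and this remains true when it is omitted. The other terms have value $r\cdot o(1)$ and gradient $\Pi(x)v+o(1)$. This proves (4.7).

Now put $\phi^*_{z,v}=q_{z,v}$ for $z\in D$. For $z\in K\cap V$, choose $i$ with $z\in B_i$ and put
$$\phi^*_{z,v}=q_{z,v}+\chi_i(\phi_{z,v}-q_{z,v}).$$
The differences $\phi_{z,v}-q_{z,v}$ satisfy (4.4), by (4.7) and because their representing map is $C^1$ on all of $U$. By Lemma 4.5, $(\phi^*_{z,v})$ is a supporting family on $U$. It is exact at the points of $D$, since each $\chi_i$ vanishes near $D$.

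*Step 4: Exactness off $D$.* The induction hypothesis gives an exact supporting family $(\phi^{**}_{z,v})$ on $V$. Let $F$ represent the differences $\phi^{**}_{z,v}-\phi^*_{z,v}$ on $V$. Since $F'$ is continuous, there is a $1$-Lipschitz function $\rho_1$ on $V$ with $0<\rho_1\le\rho$ and $\operatorname{osc}(F';B(z,\rho_1(z)))\le\rho(z)$.

Let $\chi_i$ and $B_i$ now refer to $\rho_1$. For sufficiently small $a_i>0$, the function $\sigma_1=\sum a_i\chi_i$ is $C^1$ on $U$, vanishes with its gradient on $D$, and satisfies $0<\sigma_1\le\rho\rho_1$ on $V$. The functions $\phi^{**}_{z,v}-\phi^*_{z,v}+\sigma_1$ then satisfy (4.4) for $\rho_1$. By Lemma 4.5, the functions
$$(1-\chi)(\phi^*_{z,v}-\sigma_1)+\chi\phi^{**}_{z,v}$$
form a supporting family on $U$. Here $\chi=\chi_i$ with $z\in B_i$ if $z\in V$. If $z\in D$, then $\chi=0$ and the second term is absent.

This family is still exact on $D$. Let $x\in K\cap V$. A member with $\chi(x)=1$ has the same value and gradient at $x$ as $\phi^{**}_{z,v}$. Any other member has value at most $-(1-\chi(x))\sigma_1(x)$ at $x$. These bounds stay away from $0$, because $\chi(x)$ takes only finitely many values. Since the gradients at $x$ are bounded, the family is exact at $x$. □

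We can now state the main result of this section in the notation of [12]. For a description with $C=X$ and a single inequality $A\le0$ that is active at $x^*$, put
$$K_C(x^*)=\{\tilde A\le0\},\qquad K_L(x^*)=x^*+\overline{\operatorname{cone}}(K_C(x^*)-x^*),\qquad K_S(x^*)=x^*+\overline{\operatorname{conv}}\,T_K(x^*).$$
The convexified inequality satisfies the BCQ at $x^*$ if $N_{K_C(x^*)}(x^*)=\operatorname{cone}\partial A(x^*)$.

**THEOREM 4.7.** *For a nonempty closed set $K\subseteq\mathbb R^n$ the following are equivalent:*

(i) *$K$ is subsmooth;*

(ii) *some description of $K$ has the bounded perturbation property;*

(iii) *$K=\{A\le0\}$, where $A=H\circ F\ge0$, $F\in C^1(\mathbb R^n,\ell_2)$, and $H$ is Lipschitz and sublinear, and at every $x^*\in K$ the convexified inequality satisfies the BCQ and*
$$N_K(x^*)\cap\mathbf B\subseteq\partial A(x^*)\subseteq N_K(x^*),\qquad K_L(x^*)=K_S(x^*)=x^*+T_K(x^*).\tag{4.8}$$

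*Proof.* (iii)⇒(ii). If $x^*\in P_K(x)$, then $x-x^*\in N_K(x^*)$. By (4.8), formula (1.2) holds with $\lambda=\|x-x^*\|$.

(ii)⇒(i). By (4.1), inequality (4.2) holds for proximal normals with $\varepsilon=\theta$.

(i)⇒(iii). Adjoin to the family of Proposition 4.6 a smooth nonnegative function whose zero set is $K$. The enlarged family is Hilbertian and exact. Its supremum $A=H\circ F$ is nonnegative and vanishes precisely on $K$. At $x^*\in K$ the convexification is
$$\tilde A(x^*+w)=\sup_\phi\{\phi(x^*)+\langle\nabla\phi(x^*),w\rangle\}.$$

Taking $\phi=\phi_{x^*,v}$ shows that $N_K(x^*)\cap\mathbf B\subseteq\partial A(x^*)$ and that $K_C(x^*)-x^*\subseteq N_K(x^*)^\circ=T_K(x^*)$. If $h\in\partial A(x^*)$, then $0=A(y)\ge\langle h,y-x^*\rangle+o(\|y-x^*\|)$ for $y\in K$, so $h\in N_K(x^*)$.

For $w\in\operatorname{ri}T_K(x^*)$, exactness gives $\tilde A(x^*+w/\gamma)\le0$. Hence the closed cone generated by $K_C(x^*)-x^*$ is $T_K(x^*)$, and (4.8) is proved. Taking polars gives
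$$N_{K_C(x^*)}(x^*)=N_K(x^*)=\operatorname{cone}\partial A(x^*),$$
which includes the BCQ. □

In [12], a point $x^*$ is called *weakly regular* if $K\subseteq K_L(x^*)$ and $K_C(x^*)\subseteq K_S(x^*)$. For the description just obtained, weak regularity and the full perturbation property depend only on the geometry of $K$.

**COROLLARY 4.8.** *Let $K\subseteq\mathbb R^n$ be subsmooth and described as in Theorem 4.7(iii), and let $x^*\in K$. Then for every $x$,*
$$x^*\in P_K(x)\ \Longrightarrow\ x-x^*\in N_K(x^*)\iff x^*=P_{K_C(x^*)}(x)\iff\text{(1.2) holds}.$$
*Moreover, the following are equivalent:*

(i) *for every $x$, $x^*\in P_K(x)$ if and only if (1.2) holds;*

(ii) *$K\subseteq x^*+T_K(x^*)$;*

(iii) *$x^*$ is weakly regular.*

*Proof.* The first assertion follows from the last display of the preceding proof. Thus (i) says that $2t\langle v,y-x^*\rangle\le\|y-x^*\|^2$ for all $t>0$, $v\in N_K(x^*)$, and $y\in K$. This means $K-x^*\subseteq N_K(x^*)^\circ$, which is (ii). Finally, (ii)⇔(iii) by (4.8). □

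## 5. Semiconvex functions on infinite-dimensional spaces

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave, and nondecreasing, with $\omega(0)=0$. We call a Lipschitz function $f$ on $X$ *$\omega$-semiconvex* (cf. [3]) if there are $c\ge0$ and a vector field $v$ such that
$$f(y)\ge f(z)+\langle v(z),y-z\rangle-c\|y-z\|\,\omega(\|y-z\|)\quad\text{whenever }\|y-z\|\le1.\tag{5.1}$$
Necessarily $\|v\|\le\operatorname{Lip}f$. On $\mathbb R^n$ such a function is approximately convex, hence lower-$C^1$ [4], and so it is convex-composite for every $\omega$ by Corollary 3.4.

In infinite dimensions the answer depends on $\omega$. Both directions of the proof use a direct sum of rescaled embeddings, a device familiar from Assouad's work [1].

**THEOREM 5.1.** *Let $X$ be an infinite-dimensional separable Hilbert space. The following are equivalent:*

(i) *$\int_0^1\omega(t)\,dt/t<\infty$;*

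(ii) *every Lipschitz $\omega$-semiconvex function on $X$ is convex-composite;*

(iii) *the epigraph of every such function has a description in $X\times\mathbb R$ with the bounded perturbation property.*

*Proof.* Put $\omega_j=\omega(2^{-j})$. Condition (i) means that $\sum\omega_j<\infty$.

(i)⇒(ii). If $2^{-j-1}<\|y-z\|\le2^{-j}$, then $1-\langle E(2^jz),E(2^jy)\rangle\ge1-e^{-1/8}>1/9$. Hence, on any ball of diameter $1$,
$$f(y)\ge f(z)+\langle v(z),y-z\rangle-9c\sum_{j\ge0}\omega_j2^{-j}\big(1-\langle E(2^jz),E(2^jy)\rangle\big),$$
with equality at $y=z$. By (i), the map $y\mapsto(\sqrt{\omega_j}\,2^{-j}E(2^jy))_j$ is $C^1$ and the vectors $(\sqrt{\omega_j}\,E(2^jz))_j$ are bounded. So the right sides form a Hilbertian family, and Remark 2.1 applies.

(ii)⇒(iii). Describe the epigraph by the convex-composite inequality $f(x)-r\le0$. A proximal normal $\nu$ at $(z,f(z))$ is also normal to the epigraph of the convexification of $f$ at $z$. Hence $\nu=\lambda(h,-1)$ with $h\in\partial f(z)$ and $0\le\lambda\le\|\nu\|$.

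(iii)⇒(i). Suppose that $\sum\omega_j=\infty$. By concavity, the numbers $\omega_j-\omega_{j-1}/2$ are nonnegative, and their sum also diverges. For each $n\ge1$ choose a finite set $I_n\subseteq\{n,n+1,\dots\}$, these sets being disjoint, and numbers $a_j$ such that
$$0\le a_j\le\omega_j-\omega_{j-1}/2,\qquad\sum_{j\in I_n}a_j=1.$$
With $\varphi(t)=e^{-t^2/2}$, define
$$g_n(t)=\sum_{j\in I_n}a_j2^{-j}\varphi(2^jt).$$
Then $0<g_n\le2^{-n}$ and $|g_n'|\le1$. We have $|\varphi''|\le1$ and $\Gamma:=\sup_t\sum_{j\in\mathbb Z}|\varphi'(2^jt)|<\infty$. If $2^{-J-1}<|t-t'|\le2^{-J}$ with $J\ge0$, it follows that
$$|g_n'(t)-g_n'(t')|\le2^{-J}\sum_{j=1}^J(2^j\omega_j-2^{j-1}\omega_{j-1})+2\Gamma\omega_J\le(2+4\Gamma)\,\omega(|t-t'|).\tag{5.2}$$

Using the Gaussian embedding $E:\mathbb R\to\ell_2$, define curves in $W_n=\mathbb R\oplus\bigoplus_{j\in I_n}\ell_2$ by
$$c_n(t)=\big(2^{-n},(\sqrt{a_j}\,2^{-j}E(2^jt))_j\big),\qquad u_n(s)=\big(1,(-\sqrt{a_j}\,E(2^js))_j\big).$$
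The curve $c_n$ is $1$-Lipschitz, $\|c_n\|\le2^{1-n}$, $\|u_n\|=\sqrt2$, and
$$\langle u_n(s),c_n(t)\rangle=2^{-n}-g_n(t-s)\ge0.\tag{5.3}$$
Identify $X$ with $\mathbb R\oplus\bigoplus_nW_n$, and put
$$f(t,w)=\sup_{n\ge1,\ s\in\mathbb R}\phi_{n,s}(t,w),\qquad\phi_{n,s}(t,w)=\langle u_n(s),w-c_n(t)\rangle.$$
By (5.3), each $\phi_{n,s}$ is nonpositive at the origin and has gradient $(g_n'(t-s),u_n(s))$. Thus $f$ is finite and Lipschitz. By (5.2) it satisfies (5.1), with $v(z)$ a weak cluster point of the gradients along a maximizing sequence.

Let $K=\operatorname{epi}f$. Since the $W_n$ are mutually orthogonal, (5.3) gives $f(t,c_n(t))=0$. So $K$ contains the points $z_n(t)=(t,c_n(t),0)$, and hence the origin. The minorant $\phi_{n,s}$ has a Lipschitz gradient and touches $f$ at $(s,c_n(s))$. Therefore $\nu=(0,u_n(s),-1)/\sqrt3$ is a unit proximal normal to $K$ at $z_n(s)$. For $j\in I_n$,
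$$\langle\nu,z_n(s\pm2^{-j})-z_n(s)\rangle=\frac{g_n(0)-g_n(2^{-j})}{\sqrt3}\ge\frac{1-e^{-1/2}}{\sqrt3}\,a_j2^{-j}\ge\frac{a_j2^{-j}}5.\tag{5.4}$$

Assume that $K$ has a description with the bounded perturbation property. Apply Lemma 4.2 at the origin with $\theta=1/100$, and let $4r$ be the radius of $V$. Fix $n$ with $2^{1-n}\le r$, and put
$$Q(t)=\Psi(z_n(t))-\Psi(z_n(0)),\qquad|t|\le2r.$$
Extend $Q$ affinely so that $Q(\pm4r)=0$, and by $0$ outside $[-4r,4r]$. Then $Q$ is $\sqrt2\,\theta$-Lipschitz, so $\|Q'\|_{L^2}\le4\theta\sqrt r$. Define
$$\Delta Q(s)=\sum_{j\in I_n}2^j\big[2Q(s)-Q(s+2^{-j})-Q(s-2^{-j})\big].$$
For $|s|\le r$, (4.1) and (5.4) give $\eta(s)\in\mathbf B$ with $\langle\eta(s),\Delta Q(s)\rangle\ge\frac25\sum_{j\in I_n}a_j=\frac25$.

On the other hand, $\Delta$ is a Fourier multiplier whose symbol satisfies
$$0\le\sum_{j\in I_n}2^{j+1}\big(1-\cos(2^{-j}\xi)\big)\le\sum_{j\in\mathbb Z}\min\{2^{j+2},2^{-j}\xi^2\}\le8|\xi|.$$
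Plancherel's theorem for functions with values in a Hilbert space now yields
$$\tfrac25\sqrt{2r}\le\|\Delta Q\|_{L^2}\le8\|Q'\|_{L^2}\le32\theta\sqrt r.$$
This is false for $\theta=1/100$, so (iii) fails. □

*Remark 5.1.* The gradients in this counterexample do not form a relatively compact set. It therefore does not decide whether condition (F) can be omitted from Theorem 3.3, where the index set is compact. We leave that question open.

## REFERENCES

[1] P. ASSOUAD, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France, 111 (1983), pp. 429–448.

[2] D. AUSSEL, A. DANIILIDIS, AND L. THIBAULT, *Subsmooth sets: Functional characterizations and related concepts*, Trans. Amer. Math. Soc., 357 (2005), pp. 1275–1301.

[3] P. CANNARSA AND C. SINESTRARI, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.

[4] A. DANIILIDIS AND P. GEORGIEV, *Approximate convexity and submonotonicity*, J. Math. Anal. Appl., 291 (2004), pp. 292–301.

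[5] F. DEUTSCH, W. LI, AND J. D. WARD, *Best approximation from the intersection of a closed convex set and a polyhedron in Hilbert space, weak Slater conditions, and the strong conical hull intersection property*, SIAM J. Optim., 10 (1999), pp. 252–268.

[6] R. FRY, *Corrigendum to "Approximation by $C^p$-smooth, Lipschitz functions on Banach spaces,"* arXiv:0810.3881, 2008.

[7] P. HÁJEK AND M. JOHANIS, *Smooth approximations*, J. Funct. Anal., 259 (2010), pp. 561–582.

[8] M. JIMÉNEZ-SEVILLA AND L. SÁNCHEZ-GONZÁLEZ, *On smooth extensions of vector-valued functions defined on closed subsets of Banach spaces*, arXiv:1112.5888, 2011.

[9] F. JOHN, *Extremum problems with inequalities as subsidiary conditions*, in Studies and Essays Presented to R. Courant, Interscience, New York, 1948, pp. 187–204.

[10] A. S. LEWIS, A. NICOLAE, AND T. TIAN, *Local geometry of feasible regions via smooth paths*, arXiv:2408.06984, 2024.

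[11] C. LI AND X. Q. JIN, *Nonlinearly constrained best approximation in Hilbert spaces: The strong CHIP and the basic constraint qualification*, SIAM J. Optim., 13 (2002), pp. 228–239.

[12] C. LI AND K. F. NG, *On best approximation by nonconvex sets and perturbation of nonconvex inequality systems in Hilbert spaces*, SIAM J. Optim., 13 (2002), pp. 726–744.

[13] H. MOHEBI, *Constrained best approximation with nonsmooth nonconvex constraints*, arXiv:1903.07723, 2019.

[14] H. V. NGAI, D. T. LUC, AND M. THÉRA, *Approximate convex functions*, J. Nonlinear Convex Anal., 1 (2000), pp. 155–176.

[15] ZS. PÁLES, *On approximately convex functions*, Proc. Amer. Math. Soc., 131 (2003), pp. 243–252.

[16] R. T. ROCKAFELLAR, *Favorable Classes of Lipschitz Continuous Functions in Subgradient Optimization*, Working Paper WP-81-001, IIASA, Laxenburg, Austria, 1981.

[17] R. T. ROCKAFELLAR AND R. J.-B. WETS, *Variational Analysis*, Springer, Berlin, 1998.

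[18] I. J. SCHOENBERG, *Metric spaces and positive definite functions*, Trans. Amer. Math. Soc., 44 (1938), pp. 522–536.

[19] J. E. SPINGARN, *Submonotone subdifferentials of Lipschitz functions*, Trans. Amer. Math. Soc., 264 (1981), pp. 77–89.

[20] H. WHITNEY, *Analytic extensions of differentiable functions defined in closed sets*, Trans. Amer. Math. Soc., 36 (1934), pp. 63–89.

[21] X. Y. ZHENG AND K. F. NG, *Linear regularity for a collection of subsmooth sets in Banach spaces*, SIAM J. Optim., 19 (2008), pp. 62–76.
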